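\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^\intercal}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{A Sharp Dimension Threshold for Strong Convexity of Two-Stage Distortion Risk Models with Positive Recourse Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong convexity results of Claus and Sp\"urkel for risk-averse two-stage models assume that the random right-hand side has a density. We determine how singular its distribution may be. Fix complete linear recourse with positive costs, a bounded open convex set, and a concave distortion risk measure whose Kusuoka measure has Hausdorff dimension $\beta$. The infimum of the packing dimensions of the distributions that make the risk of the recourse cost strongly convex on this set is exactly $1/(1+\beta)$. It is $1$ for the expectation and the conditional value-at-risk (CVaR), and $1/2$ for strongly concave distortions such as the Wang transform. For $\beta>0$ the model can thus be strongly convex although no CVaR is strongly convex on any open set. The gap persists for models with $n$ scenarios. For a fixed level and modulus, a CVaR model cannot be strongly convex at scales of smaller order than $1/n$. For a strongly concave distortion, a sample from a density with a local positive lower bound gives strong convexity down to order $(\log n)/n^2$ with high probability, which is optimal up to the logarithm.

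\medskip\noindent
\textbf{Keywords} Two-stage stochastic programming $\cdot$ Strong convexity $\cdot$ Distortion risk measures $\cdot$ Singular distributions $\cdot$ Packing dimension
\end{abstract}

\section{Introduction}

In \cite{CS18} Claus and Sp\"urkel studied risk-averse programs
\begin{equation}\label{problem}
\min\{\mathcal R[\,h(\xi)+\varphi(z-T\xi)\,] \mid \xi\in X\},
\qquad
\varphi(t)=\min\{q\tr y\mid Wy=t,\ y\ge0\},
\end{equation}
with a random vector $z$ of distribution $\mu$ on $\R^s$ and a law-invariant, comonotonic, coherent risk measure $\mathcal R$. We take $h$ and $X$ to be convex. The distribution enters \eqref{problem} only through the risk of $\varphi(z-x)$ as a function of $x=T\xi$. For the conditional value-at-risk at level $\alpha\in(0,1]$ this function is
\[
Q_\alpha(x)=\inf_{\eta\in\R}\Big\{\eta+\frac1\alpha\,\E_\mu\big[(\varphi(z-x)-\eta)_+\big]\Big\},
\]
so that $Q_1$ is the expected recourse. In general it has the Kusuoka representation \cite{Ku01}
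\begin{equation}\label{kusuoka}
Q_\nu(x)=\int Q_\alpha(x)\,\nu(\dd\alpha)
\end{equation}
with a probability measure $\nu$, taken on $(0,1]$ as in \cite{CS18}. The associated concave distortion function is $g(t)=\int\min\{t/\alpha,1\}\,\nu(\dd\alpha)$.

A function $f$ is $\kappa$-strongly convex on a convex set, for $\kappa>0$, if $f-\frac\kappa2\|\cdot\|^2$ is convex there. This property underlies the stability estimates for optimal solutions in \cite{RS93,CSS18,CS18}. The basic criterion is due to Schultz \cite{S94}.

\begin{theorem}[Schultz]\label{schultz}
The function $Q_1$ is strongly convex on an open convex set $V$ if:
\begin{itemize}
\item[A1] $\{Wy\mid y\ge0\}=\R^s$.
\item[A2] $W\tr v<q$ for some $v$.
\item[A3] $\mu$ has a finite first moment.
\item[A4] $\mu$ has a density that is bounded away from zero on $V+B_\rho(0)$ for some $\rho>0$.
\end{itemize}
\end{theorem}

This was extended to the expected excess and the semideviation in \cite{CSS18}. For $Q_\alpha$, the main criterion of \cite{CS18} adds a bound on the value-at-risk (through a condition A5 that we do not need) and the following strengthening of A2:
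\begin{itemize}
\item[A6] All components of $q$ are positive.
\end{itemize}
Section 3.1 of \cite{CS18} passes from strong convexity of CVaRs to that of $Q_\nu$ by integrating in \eqref{kusuoka}. Formulas for constants of strong convexity appear in \cite{CS21}. The criteria in \cite{S94,CSS18,CS18} all rest on A4, and we ask how far that assumption can be weakened.

\subsection{The dimension threshold}

Mixing CVaRs can create curvature that none of them has.

\begin{example}\label{cantor}
For $\nu(\dd\alpha)=2\alpha\,\dd\alpha$, that is $g(t)=2t-t^2$, the risk of a random variable is the expected maximum of two independent copies. Hence $Q_\nu$ equals
\begin{equation}\label{qmax}
Q_{\max}(x)=\iint\max\{\varphi(z-x),\varphi(z'-x)\}\,\mu(\dd z)\,\mu(\dd z').
\end{equation}
Let $s=1$ and $\varphi(t)=|t|$. With independent fair bits $\varepsilon_n\in\{0,1\}$, $n\ge1$, put $Z_1=\sum_{n\text{ odd}}\varepsilon_n2^{-n}$ and $Z_2=\sum_{n\text{ even}}\varepsilon_n2^{-n}$. Let $\mu$ be the equal mixture of the laws of $2+Z_1$ and $-2+Z_2$. Its support is a Cantor set of dimension $1/2$. For $0<x<1/2$ the pairs $z,z'$ of equal sign together contribute a constant to \eqref{qmax}. Since $Z_1+Z_2$ is uniform on $[0,1]$,
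\[
Q_{\max}(x)=\text{const}+\tfrac12\big(x+\E(Z_1+Z_2-2x)_+\big)=\text{const}+x^2-\tfrac x2 .
\]
\end{example}

The Hausdorff dimension $\dim_H$ of a probability measure is understood here as the infimum of the Hausdorff dimensions of Borel sets of full measure. The packing dimension $\dim_P$ is defined likewise, and it is at most the upper box dimension of the support if that is compact. We use the standard formulas \cite[Sect.~10.1]{Fa97}
\begin{equation}\label{localdim}
\dim_P\mu=\operatorname*{ess\,sup}_{z\sim\mu}\ \limsup_{r\to0}\frac{\log\mu(B_r(z))}{\log r},
\qquad
\dim_H\nu=\operatorname*{ess\,sup}_{\alpha\sim\nu}\ \liminf_{r\to0}\frac{\log\nu(B_r(\alpha))}{\log r}.
\end{equation}

\begin{theorem}[Dimension threshold]\label{main}
Assume A1 and A2. Let $\nu$ be a probability measure on $(0,1]$ and $\beta=\dim_H\nu$.
\begin{itemize}
\item[(i)] If A3 holds, $Q_\nu$ is finite and $\dim_P\mu<1/(1+\beta)$, then $Q_\nu$ is not strongly convex on any nonempty open convex set.
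\item[(ii)] Assume A6, and let $V$ be bounded, open and convex. For every $a>1/(1+\beta)$ there is a distribution $\mu$, with compact support of upper box dimension at most $a$, for which $Q_\nu$ is strongly convex on $V$. If $\beta=0$, one can take $a=1$.
\end{itemize}
\end{theorem}

The threshold does not depend on $s$, $W$ or $q$, and every value in $[1/2,1]$ occurs for some $\nu$. It equals $1$ for the expectation, CVaR and all countable mixtures of CVaRs. It equals $1/2$ for the other families discussed in \cite{CS18}, namely the Wang, proportional hazard (with exponent below $1$) and lookback distortions. For these the value $1/2$ is attained, and the support can also be chosen to have Hausdorff dimension $0$ (Theorem \ref{explicit}). So $\dim_P\mu$ cannot be replaced by $\dim_H\mu$.

If $\beta>0$, take $a<1$ in (ii) and apply (i) to point masses. This gives a distribution for which $Q_\nu$ is strongly convex on $V$, while no $Q_\alpha$ with $0<\alpha\le1$ is strongly convex on any open set. No criterion that starts from a strongly convex CVaR can detect such a model.

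The next two examples delimit the theorem.

\begin{example}[A6 cannot be omitted in (ii)]
Take $\varphi(t)=t_+$, as in \cite[Example 3]{CS18}. Then $Q_{\max}''$ is the law of $\max\{z,z'\}$, which is at most $2\mu$. Strong convexity on an interval therefore forces $\dim_P\mu=1$, although $\beta=1$.
\end{example}

\begin{example}[No threshold for general coherent risk measures]
Let $\varphi(t)=|t|$ and let $\mu$ be uniform on $\{-10,2,10\}$. The coherent risk measure $\E Y+\|(Y-\E Y)_+\|_{L^2}$ gives, on $(-1,1)$, the strongly convex function $(22-x)/3+\sqrt{(20x^2+32x+128)/27}$.
\end{example}

\subsection{Method and notation}

The threshold is suggested by a heuristic count. At resolution $\delta$, a distribution of dimension $a$ looks like $n=\delta^{-a}$ scenarios. A kink of $Q_\alpha$ arises when two scenarios exchange their ranks at level $\alpha$. For equal probabilities this happens about $n$ times along a line, and $\nu$ sees about $n^\beta$ levels. Strong convexity needs about $1/\delta$ kinks, hence $n^{1+\beta}\gtrsim1/\delta$. The difficulty in (i) is that the probabilities may differ widely in size. Section \ref{lower} overcomes it by averaging over $x$. Section \ref{upper} proves (ii), and Section \ref{finite} treats finitely many scenarios.

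Some ingredients are known. Objectives with one kink for each pair of observations are familiar from rank estimation \cite{HL63,Ja72}. The splitting of binary digits in Example \ref{cantor} is classical. The proof of Lemma \ref{random} adapts the martingale method of Shmerkin and Suomala \cite{SS18} to randomly perturbed Cantor sets of the kind studied in \cite{DSSS23,BR24}. We know of no earlier result that relates the dimension of $\mu$ to that of the Kusuoka measure.

Under A1 and A2, $D=\{v\mid W\tr v\le q\}$ is a full-dimensional polytope with vertices $d_1,\dots,d_N$, and $\varphi(t)=\max_i d_i\tr t$ \cite[Lemma 1]{CS18}. The cone $K_i=\{t\mid\varphi(t)=d_i\tr t\}$ has nonempty interior, and there $i$ is the only maximising index. The functions $\varphi$ and $Q_\alpha$ are convex and Lipschitz with constant $L=\max_i\|d_i\|$. Balls are closed, $\lambda$ is Lebesgue measure, and $c,C$ are positive constants that may change from line to line.

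The distributional Laplacian $\Delta f$ of a convex function $f:\R^s\to\R$ is a nonnegative measure. If $f$ is $\kappa$-strongly convex on an open set, then $\Delta f\ge s\kappa\lambda$ there. If $f$ minus a linear function is $\ell$-Lipschitz on $B_\delta(x)$, integration by parts against a cutoff function gives
\begin{equation}\label{cutoff}
\Delta f(B_{\delta/2}(x))\le C_s\,\ell\,\delta^{s-1}.
\end{equation}
For finite $Q_\nu$, Fubini's theorem gives $\Delta Q_\nu=\int\Delta Q_\alpha\,\nu(\dd\alpha)$.

We also use McDiarmid's inequality \cite{Mc89}. If a function of independent variables changes by at most $c_j$ when the $j$th variable is changed, then it deviates from its mean by $\tau$ or more with probability at most $2\exp(-2\tau^2/\sum_jc_j^2)$.

\section{Curvature below the threshold}\label{lower}

Assume A1--A3 throughout this section. Since costs may be tied with positive probability, we work on $\Omega=\R^s\times(0,1)$ with $\PP=\mu\otimes\lambda$. At a decision $x$, a point $\omega=(z,\zeta)$ has \emph{cost} $Y_x(\omega)=\varphi(z-x)$, \emph{type} $i_x(\omega)=\min\{i\mid z-x\in K_i\}$ and \emph{rank}
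\[
R_x(\omega)=(1-\zeta)\,\PP(Y_x>y)+\zeta\,\PP(Y_x\ge y),\qquad y=Y_x(\omega).
\]
The rank is the distributional transform of $-Y_x$, so it is uniform on $[0,1]$ \cite{Ru09}. Define the \emph{tail} and its parts by
\[
\T^\alpha(x)=\{R_x\le\alpha\},\qquad M_i^\alpha(x)=\T^\alpha(x)\cap\{i_x=i\}.
\]
Then $\PP(\T^\alpha(x))=\alpha$ and $\T^1(x)=\Omega$. For $\alpha<1$ the value-at-risk $\eta_\alpha(x)=\inf\{y\mid\PP(Y_x>y)\le\alpha\}$ is $L$-Lipschitz in $x$, and
\begin{equation}\label{var}
\{Y_x>\eta_\alpha(x)\}\subset\T^\alpha(x)\subset\{Y_x\ge\eta_\alpha(x)\}.
\end{equation}
Consequently
\begin{equation}\label{dual}
\alpha Q_\alpha(x)=\max\{\E[Y_x\one_E]\mid\PP(E)=\alpha\}=\E[Y_x\one_{\T^\alpha(x)}].
\end{equation}
Keeping the tail and the types fixed while $x$ varies shows that
\[
G_\alpha(x)=-\alpha^{-1}\E[d_{i_x}\one_{\T^\alpha(x)}]
\]
is a subgradient of $Q_\alpha$ at $x$.

Fix vectors $u_i$ with $B_1(u_i)\subset\inter K_i$, and for $\delta>0$ let
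\[
U^\alpha_\delta(x)=\bigcup_{i=1}^N\ \bigcup_{\gamma\in\{\alpha,1\}}M_i^\gamma(x-\delta u_i)\setminus M_i^\gamma(x+\delta u_i).
\]
The first lemma shows that this set contains every point whose type or tail membership changes near $x$, and that it is small on average. It rests on a monotonicity property related to the set inclusions in \cite{S94,CS18}.

\begin{lemma}\label{unstable}
Let $\alpha\in(0,1]$ and $\delta,\delta'>0$.
\begin{itemize}
\item[(i)] If $\omega\notin U_\delta^\alpha(x)$, then $i_y(\omega)$ and $\one_{\T^\alpha(y)}(\omega)$ are constant for $y\in B_\delta(x)$.
\item[(ii)] If $y\in B_\delta(x)$, then $U^\alpha_{\delta'}(y)\subset U^\alpha_{\delta'+\delta}(x)$.
\item[(iii)] For a bounded Borel set $B\subset\R^s$ and a measurable set $S\subset\Omega$,
\[
\int_B\PP(S\cap U^\alpha_\delta(x))\,\dd x\le C\delta\,\PP(S),
\]
where $C$ depends only on $D$ and $B$.
\end{itemize}
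\end{lemma}

\begin{proof}
We claim that for every $\gamma\in(0,1]$
\begin{equation}\label{monotone}
M_i^\gamma(x)\subset M_i^\gamma(x-u)\qquad\text{whenever }u\in\inter K_i .
\end{equation}
A point of type $i$ at $x$ has $z-x+u\in\inter K_i$. At $x-u$ it therefore still has type $i$, and its cost has changed by exactly $\varphi(u)$. By subadditivity, $Y_{x-u}\le Y_x+\varphi(u)$ on all of $\Omega$. So neither of the two probabilities that define its rank increases, which proves \eqref{monotone}.

For $y\in B_\delta(x)$ we obtain $M_i^\gamma(x+\delta u_i)\subset M_i^\gamma(y)\subset M_i^\gamma(x-\delta u_i)$. This gives (i). Applied after shifting $x$ and $y$ by $\pm\delta'u_i$, it gives (ii).

For fixed $\omega$, the set of $x$ with $\omega\in M_i^\gamma(x-\delta u_i)\setminus M_i^\gamma(x+\delta u_i)$ meets each line parallel to $u_i$ in an interval of length at most $2\delta\|u_i\|$, again by \eqref{monotone}. Hence $\lambda\{x\in B\mid\omega\in U_\delta^\alpha(x)\}\le C\delta$. Integration over $\omega\in S$ gives (iii).
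\end{proof}

We now separate the points of small local mass,
\[
S(\delta,r)=\{(z,\zeta)\in\Omega\mid\mu(B_\delta(z))<r\}.
\]
For $r\in(0,1]$ let $\Gamma_r(\alpha)$ be the nonempty set of all $\gamma\in\frac r2\mathbb Z\cap(0,1]$ with $|\gamma-\alpha|\le r$. Put $\Lambda=7L/\min_{i\ne j}\|d_i-d_j\|$, and note that $\Lambda>2$. The key lemma says that, unless a mass of order $r$ is unstable at a nearby level, the variation of $G_\alpha$ is controlled by $S(\delta,r)$ alone.

\begin{lemma}\label{key}
Let $\alpha,r\in(0,1]$ and $\delta>0$. Suppose that $x$ satisfies
\begin{equation}\label{good}
\PP(U^\gamma_{\Lambda\delta}(x))<r/2\qquad\text{for all }\gamma\in\Gamma_r(\alpha).
\end{equation}
Then for all $y\in B_\delta(x)$
\[
\|G_\alpha(y)-G_\alpha(x)\|\le\frac{4L}\alpha\,\PP\big(S(\delta,r)\cap U^\alpha_\delta(x)\big).
\]
\end{lemma}

\begin{proof}
Fix $y\in B_\delta(x)$ and write $S=S(\delta,r)$.

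\emph{Step 1. If $\omega=(z,\zeta)\notin S$, then $i_y(\omega)=i_x(\omega)$, and all points of $B_\delta(z)\times(0,1)$ have this type at $x$.} The latter set has probability at least $r$. By \eqref{good} it contains a point $(z',\zeta')\notin U^\gamma_{\Lambda\delta}(x)$, where $\gamma$ is any element of $\Gamma_r(\alpha)$. By Lemma \ref{unstable}(i), the map $t\mapsto\min\{i\mid t\in K_i\}$ is constant on $B_{\Lambda\delta}(z'-x)$. This ball contains $B_\delta(z-x)$, which proves the assertion.

\emph{Step 2. All points outside $S$ that belong to exactly one of $\T^\alpha(x)$ and $\T^\alpha(y)$ have the same type.} Suppose that $\omega_k=(z_k,\zeta_k)$, $k=1,2$, are such points with different types. Then $\alpha<1$. Put $\eta=\eta_\alpha(x)$. By \eqref{var} and the Lipschitz bounds, $|Y_x(\omega_k)-\eta|\le2L\delta$. Thus the band
\[
H=\{|Y_x-\eta|\le3L\delta\}
\]
contains both sets $H_k=B_\delta(z_k)\times(0,1)$. They are disjoint by Step 1, so $\PP(H)\ge2r$.

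Up to a null set, $H=\{p_0\le R_x\le p_1\}$, where
\[
p_0=\PP(Y_x>\eta+3L\delta)\le\alpha\le p_1=\PP(Y_x\ge\eta-3L\delta).
\]
The interval $[p_0+r/2,p_1-r/2]$ has length at least $r$ and lies within $r/2$ of $\alpha$. It therefore contains some $\gamma\in\Gamma_r(\alpha)$. Each of the four sets
\[
H_1,\qquad H_2,\qquad H\cap\T^\gamma(x),\qquad H\setminus\T^\gamma(x)
\]
has probability at least $r/2$. By \eqref{good}, $H'=H\setminus U^\gamma_{\Lambda\delta}(x)$ meets all four.

It follows that there are $\omega\in H'\cap\T^\gamma(x)$ and $\omega'\in H'\setminus\T^\gamma(x)$ of different types $i$ and $j$, since otherwise all of $H'$ would have one type. By Lemma \ref{unstable}(i), they keep their types and their tail membership at $x'=x+\Lambda\delta(d_i-d_j)/\|d_i-d_j\|$. Now \eqref{var} yields the contradiction
\[
0\le Y_{x'}(\omega)-Y_{x'}(\omega')=Y_x(\omega)-Y_x(\omega')-\Lambda\delta\|d_i-d_j\|\le6L\delta-7L\delta .
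\]

\emph{Step 3.} Let $i$ be the common type from Step 2, or any index if there are no such points. Both tails have probability $\alpha$, so
\[
\alpha\big(G_\alpha(x)-G_\alpha(y)\big)=\E\big[(d_{i_y}-d_i)\one_{\T^\alpha(y)}-(d_{i_x}-d_i)\one_{\T^\alpha(x)}\big].
\]
The integrand has norm at most $4L$. It vanishes outside $S$ by Steps 1 and 2, and outside $U^\alpha_\delta(x)$ by Lemma \ref{unstable}(i).
\end{proof}

Condition \eqref{good} involves only a few levels of a grid. One exceptional set therefore serves a whole interval of levels.

\begin{proposition}[Concentration of curvature]\label{concentration}
Let $V$ be bounded and open, let $\delta,r\in(0,1]$, and let $J$ be an interval of length at most $r$. There is a Borel set $A\subset V$ with
\[
\lambda(A)\le C\,\frac\delta r,\qquad
\Delta Q_\alpha(V\setminus A)\le\frac C\alpha\,\PP(S(\delta,r))\quad\text{for all }\alpha\in J\cap(0,1].
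\]
The constant $C$ depends only on $D$ and $V$.
\end{proposition}

\begin{proof}
The union $\Gamma$ of the sets $\Gamma_r(\alpha)$, $\alpha\in J\cap(0,1]$, has at most seven elements. Let $A$ consist of those $x\in V$ with $\PP(U^\gamma_{(\Lambda+1)\delta}(x))\ge r/2$ for some $\gamma\in\Gamma$. Lemma \ref{unstable}(iii) with $S=\Omega$ and Markov's inequality give the bound on $\lambda(A)$.

By Lemma \ref{unstable}(ii), condition \eqref{good} holds at every $x$ for which $B_{\delta/2}(x)$ meets $V\setminus A$. At such $x$, Lemma \ref{key} bounds the Lipschitz constant of $y\mapsto Q_\alpha(y)-G_\alpha(x)\tr y$ on $B_\delta(x)$. With $S=S(\delta,r)$, Fubini's theorem, \eqref{cutoff} and Lemma \ref{unstable}(iii) give
\begin{align*}
\lambda(B_{\delta/2}(0))\,\Delta Q_\alpha(V\setminus A)
&=\int\Delta Q_\alpha\big(B_{\delta/2}(x)\cap(V\setminus A)\big)\,\dd x\\
&\le\frac{C\delta^{s-1}}\alpha\int_{V+B_1(0)}\PP(S\cap U_\delta^\alpha(x))\,\dd x
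\le\frac{C\delta^s}\alpha\,\PP(S).\qedhere
\end{align*}
\end{proof}

The following result implies Theorem \ref{main}(i), because a strongly convex function has $\Delta f\ge s\kappa\lambda$.

\begin{theorem}[Singularity of the curvature]\label{singular}
Assume A1--A3, and let $Q_\nu$ be finite. If $\dim_P\mu<1/(1+\dim_H\nu)$, then $\Delta Q_\nu$ is singular with respect to Lebesgue measure.
\end{theorem}

\begin{proof}
Choose $\beta'>\dim_H\nu$ with $\dim_P\mu<1/(1+\beta')$. By \eqref{localdim}, for $\mu$-almost every $z$ we have $\mu(B_{r^{1+\beta'}}(z))\ge r$ for all small $r$. Hence $\PP(S(r^{1+\beta'},r))\to0$ as $r\to0$.

Fix a bounded open set $V$ and $\epsilon\in(0,1)$. Some set of full $\nu$-measure has $\beta'$-dimensional Hausdorff measure zero. Cover it by intervals $J_k$ of lengths $r_k>0$ such that
\[
\sum_kr_k^{\beta'}<\epsilon\qquad\text{and}\qquad\PP\big(S(r_k^{1+\beta'},r_k)\big)<\epsilon\quad\text{for all }k.
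\]
Apply Proposition \ref{concentration} to $J_k$ with $r=r_k$ and $\delta=r_k^{1+\beta'}$, and let $A_\epsilon$ be the union of the resulting sets. Then $\lambda(A_\epsilon)\le C\epsilon$. Since $Q_\alpha$ is $L$-Lipschitz, \eqref{cutoff} also gives $\Delta Q_\alpha(V)\le C$ for all $\alpha$. Therefore
\[
\Delta Q_\nu(V\setminus A_\epsilon)\le C\int\min\{1,\epsilon/\alpha\}\,\nu(\dd\alpha)\longrightarrow0\qquad(\epsilon\to0).
\]
So the absolutely continuous part of $\Delta Q_\nu$ vanishes on $V$.
\end{proof}

\section{Strongly convex models with singular distributions}\label{upper}

Assume A1 and A6, and let $V$ be bounded, open and convex. Number the vertices so that $d_1,\dots,d_{s+1}$ are affinely independent. Then $e_k=d_k-d_{s+1}$, $k=1,\dots,s$, is a basis of $\R^s$. By A6 we have $0\in\inter D$, so $\varphi$ is positive off the origin, and we can choose $w_i\in\inter K_i$ with $d_i\tr w_i=1$. For a sufficiently large $y_0$,
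\begin{equation}\label{rays}
\varphi(yw_i-x)=y-d_i\tr x\qquad\text{for all }y\ge y_0,\ x\in V,\ i\le s+1.
\end{equation}
We call $y$ the \emph{height} of the point $yw_i$.

We shall place Cantor sets on these rays. Their quantile functions come from the next lemma, whose proof is given in the appendix.

\begin{lemma}\label{random}
Let $0<\beta'\le1$ and $1/(1+\beta')<a<1$. Let $m$ be a nonzero finite Borel measure on $[0,1)^2$ that gives mass at most $C2^{-n(1+\beta')}$ to every dyadic square of side $2^{-n}$. Then there are bounded increasing functions $F_1,F_2:[0,1)\to\R$, with ranges of upper box dimension at most $a$, such that the image of $m$ under $\Psi(t,t')=F_1(t)-F_2(t')$ has a continuous density.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
\emph{Case 1: $\beta>0$.} We may assume $a<1$. Choose $\beta'\in(0,\beta)$ with $a>1/(1+\beta')$. By \eqref{localdim} there are $r_0>0$ and a Borel set of positive $\nu$-measure on which $\nu(B_r(\alpha))\le r^{\beta'}$ for all $r\le r_0$. The restriction $\nu'$ of $\nu$ to this set satisfies $\nu'(J)\le C\lambda(J)^{\beta'}$ for all intervals $J$. In particular it has infinite support. Hence there are $p>0$ and $\alpha_1<\dots<\alpha_s$ such that the intervals $[\alpha_k,\alpha_k+2p]$ are disjoint subsets of $(0,1)$, and each $J_k=(\alpha_k,\alpha_k+p)$ has positive $\nu'$-measure.

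Fix $k$. For $\alpha\in J_k$ write $\gamma=(\alpha-\alpha_k)/p\in(0,1)$, and define $m_k$ by
\[
\int f\,\dd m_k=\int_{J_k}\int_0^\gamma f(t,\gamma-t)\,\dd t\,\nu'(\dd\alpha).
\]
A square of side $2^{-n}$ confines $t$ to an interval of length $2^{-n}$ and $\alpha$ to one of length $2p\,2^{-n}$. So Lemma \ref{random} applies to $m_k$ and gives $F_{k1}$, $F_{k2}$ and $\Psi_k$. The density of the image of $m_k$ is bounded away from zero on some interval. After multiplying both functions by a large constant and adding a constant to $F_{k1}$, we may assume that this interval contains $\{-e_k\tr x\mid x\in V\}$.

The $k$th \emph{block} of $\mu$ has mass $2p$. It is $p$ times the sum of the laws of
\[
(y_k-F_{k1}(t))\,w_k\qquad\text{and}\qquad(y_k-F_{k2}(t))\,w_{s+1},
\]
where $t$ is uniform on $[0,1)$ and $y_k$ is a constant. The remaining mass goes to $s+1$ atoms on the ray through $w_{s+1}$, with masses
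\[
\alpha_1,\quad\alpha_2-\alpha_1-2p,\quad\dots,\quad\alpha_s-\alpha_{s-1}-2p,\quad1-\alpha_s-2p.
\]
Choose the $y_k$ and the atoms so that the heights decrease in the order first atom, first block, second atom, and so on. Let all heights exceed $y_0$, and leave gaps larger than $2L\sup_{x\in V}\|x\|$ between consecutive parts. By \eqref{rays}, the costs are then ordered in the same way at every $x\in V$, and the parts preceding block $k$ have total mass $\alpha_k$. The support of $\mu$ is compact and has upper box dimension at most $a$.

Let $\alpha\in J_k$. An optimal set in \eqref{dual} consists of all preceding parts and the most expensive mass $p\gamma$ of block $k$. Up to affine functions of $x\in V$, the value $\alpha Q_\alpha(x)$ therefore equals
\[
p\max_{0\le\tau\le\gamma}\Big\{\int_0^\tau\big(-F_{k1}(t)-d_k\tr x\big)\,\dd t+\int_0^{\gamma-\tau}\big(-F_{k2}(t)-d_{s+1}\tr x\big)\,\dd t\Big\}.
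\]
The expression in braces is affine in $x$ for $\tau=0$. Its derivative in $\tau$ is, almost everywhere, the decreasing function $-e_k\tr x-\Psi_k(\tau,\gamma-\tau)$. Consequently
\[
\alpha Q_\alpha(x)=\text{affine}+p\int_0^\gamma\big(-e_k\tr x-\Psi_k(t,\gamma-t)\big)_+\,\dd t .
\]
Integration gives
\[
\int_{J_k}\alpha Q_\alpha(x)\,\nu'(\dd\alpha)=\text{affine}+p\,\psi_k(-e_k\tr x),\qquad\psi_k(v)=\int(v-\Psi_k)_+\,\dd m_k .
\]
Here $\psi_k''$ is the density of the image of $m_k$, so $\psi_k''(-e_k\tr x)\ge c$ on $V$. As the $e_k$ form a basis, $\sum_k\psi_k(-e_k\tr x)$ is strongly convex on $V$. Finally, $\alpha\,\nu'(\dd\alpha)\le\nu(\dd\alpha)$, and the rest of the integral \eqref{kusuoka} is convex.

In the remaining cases $\beta=0$, and we construct $\mu$ on finitely many segments.

\emph{Case 2: $\nu([\epsilon,1-\epsilon])>0$ for some $\epsilon>0$.} Let $\bar d$ be the mean of $d_1,\dots,d_{s+1}$, and take $R>2L\sup_{x\in V}\|x\|/\epsilon$. Let $\mu$ be the law of $yw_i$, with $y$ uniform on $[y_0,y_0+R]$ and $i$ independent and uniform on $\{1,\dots,s+1\}$. For $\alpha\in[\epsilon,1-\epsilon]$ and $x\in V$, take the top fraction $\alpha-(d_i-\bar d)\tr x/R\in(0,1)$ of the $i$th segment. These pieces have total mass $\alpha$ and the same smallest cost, so they are optimal in \eqref{dual}. Integrating the costs over them gives
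\[
\alpha Q_\alpha(x)=\text{affine}+\frac1{2R(s+1)}\sum_{i=1}^{s+1}\big((d_i-\bar d)\tr x\big)^2 .
\]
The quadratic form is positive definite, so $Q_\nu$ is strongly convex on $V$.

\emph{Case 3: $\nu(\{1\})=1$.} Choose $s$ edges of $D$ with linearly independent directions. For such an edge $[d_i,d_j]$ put $e=d_i-d_j$, and pick $w$ with $d_i\tr w=d_j\tr w>d_l\tr w$ for all other $l$. Take $R$ with $|e\tr x|<R\|e\|^2$ on $V$. After multiplying $w$ by a large constant we have, for $|t|\le R$ and $x\in V$,
\[
\varphi(w+te-x)=d_j\tr(w+te-x)+(t\|e\|^2-e\tr x)_+ .
\]
The mean over $t\in[-R,R]$ is an affine function plus $(e\tr x)^2/(4R\|e\|^2)$. The equal mixture of the uniform laws on these $s$ segments thus makes $Q_1$ strongly convex on $V$.
\end{proof}

\subsection{Strongly concave distortions}

On $(0,1)$ we have $-g''=\alpha^{-1}\nu(\dd\alpha)$ as measures. Strong concavity of $g$ is therefore the condition
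\begin{itemize}
\item[A7] $\nu(\dd\alpha)\ge2\sigma\alpha\,\dd\alpha$ for some $\sigma>0$.
\end{itemize}
It implies that $\dim_H\nu=1$ and, whenever $Q_\nu$ is finite, that
\begin{equation}\label{gini}
Q_\nu-\sigma Q_{\max}\ \text{ is convex.}
\end{equation}
Differentiating twice verifies A7 for the following families, where $\Phi$ is the standard normal distribution function.
\[
\begin{array}{llll}
\text{Wang:}&g(t)=\Phi(\Phi^{-1}(t)+\gamma),&\gamma>0,&-g''\ge\sqrt{2\pi}\,\gamma e^{-\gamma^2};\\[2pt]
\text{proportional hazard:}&g(t)=t^\gamma,&0<\gamma<1,&-g''\ge\gamma(1-\gamma);\\[2pt]
\text{lookback:}&g(t)=t^\gamma(1-\gamma\ln t),&0<\gamma\le1,&-g''\ge\gamma^2.
\end{array}
\]

\begin{theorem}[Explicit distributions at the threshold]\label{explicit}
Assume A1 and A6, and let $V$ be bounded, open and convex. There is a distribution with compact support of box dimension $1/2$ for which $Q_\nu$ is strongly convex on $V$ for every $\nu$ satisfying A7. There is also such a distribution with compact support of Hausdorff dimension $0$.
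\end{theorem}

\begin{proof}
Partition the positive integers into sets $\mathcal N_1$ and $\mathcal N_2$, and let $Z_j=\sum_{n\in\mathcal N_j}\varepsilon_n2^{-n}$ with independent fair bits. Take $R$ with $|e_k\tr x|<R$ for all $k$ and all $x\in V$. Let $\mu$ give weight $1/(2s)$ to the law of $(y_0+R+2RZ_1)w_k$ for each $k\le s$, and weight $1/2$ to the law of $(y_0+2R-2RZ_2)w_{s+1}$.

For independent points from the $k$th and the last component, the difference of the costs is $2R(Z_1+Z_2)-R-e_k\tr x$. Since $Z_1+Z_2$ is uniform on $[0,1]$, their expected maximum is an affine function plus $(e_k\tr x)^2/(4R)$. Such pairs have weight $1/(2s)$ in \eqref{qmax}, and all other pairs contribute convex functions. Hence $Q_{\max}(x)-\frac1{8sR}\sum_k(e_k\tr x)^2$ is convex on $V$, and \eqref{gini} gives strong convexity.

The support of $Z_j$ is covered by $2^{|\mathcal N_j\cap[1,n]|}$ intervals of length $2^{-n}$. The partition into odd and even numbers gives box dimension $1/2$. Alternating blocks of rapidly increasing length give both sets lower density $0$, and then the support has Hausdorff dimension $0$.
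\end{proof}

\section{Finitely many scenarios}\label{finite}

In computations $\mu$ has finite support, and then $Q_\nu$ is polyhedral. It can still be strongly convex at all but very small scales.

\begin{definition}
Let $\kappa,\delta>0$. A convex function $f$ is \emph{$\kappa$-strongly convex on $V$ above scale $\delta$} if
\begin{equation}\label{scale}
f(x+u)+f(x-u)-2f(x)\ge\kappa\|u\|^2\qquad\text{whenever }x\pm u\in V\text{ and }\|u\|\ge\delta .
\end{equation}
\end{definition}

If $Q_\nu$ has this property, then any two optimal solutions $\xi,\xi'$ of \eqref{problem} with $T\xi,T\xi'\in V$ satisfy $\|T\xi-T\xi'\|<2\delta$. The thresholds $1$ and $1/2$ reappear as the scales $n^{-1}$ and $n^{-2}$.

\begin{theorem}[Attainable scales]\label{scenarios}
Assume A1 and A2, and let $V$ be nonempty, bounded, open and convex.
\begin{itemize}
\item[(i)] Let $\mu$ be supported on at most $n$ points, and let $Q_\nu$ be $\kappa$-strongly convex on $V$ above scale $\delta$. Then $\delta\ge c/n^2$, where $c$ depends only on $D$ and $V$.
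\item[(ii)] If in (i) $\nu$ has finite support, then $\delta\ge c/n$, where $c$ depends only on $D$, $V$, $\nu$ and $\kappa$.
\item[(iii)] Assume A4, A6 and A7. There are $\kappa,C>0$ with the following property. For all large $n$, with probability at least $1-1/n$, the function $Q_\nu$ formed with the empirical measure of $n$ independent samples from $\mu$ is $\kappa$-strongly convex on $V$ above scale $C(\log n)/n^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $z_l$ be the scenarios. Along a fixed segment in $V$, the order of the affine functions $d_i\tr(z_l-x)$ changes at no more than $N^2n^2$ points. Between these points $Q_\nu$ is affine. So it is affine on a subsegment of length at least $c/n^2$.

(ii) Fix a ball $B$ and $\delta_0>0$ with $B+B_{\delta_0}(0)\subset V$. We may assume $\delta\le\delta_0$. For $\epsilon\in(0,1)$ put $r=\epsilon/n$ and $S=S(\delta,r)$. Only scenarios of probability less than $r$ contribute to $S$, so $\PP(S)\le\epsilon$. By Lemma \ref{unstable}(iii), the set of $x\in B$ at which \eqref{good} fails for some $\alpha$ in the support of $\nu$ has measure at most $C\delta/r$.

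Consider any other $x\in B$, and let $\|u\|=\delta$. The subgradients $G=\int G_\alpha\,\nu(\dd\alpha)$ satisfy $(G(x+u)-G(x-u))\tr u\ge\kappa\delta^2$ by \eqref{scale}. Lemma \ref{key} gives
\[
\kappa\delta\le\|G(x+u)-G(x-u)\|\le\int\frac{8L}\alpha\,\PP(S\cap U^\alpha_\delta(x))\,\nu(\dd\alpha).
\]
By Lemma \ref{unstable}(iii), this can hold only on a subset of $B$ of measure at most $C\epsilon/\kappa$. Thus $\lambda(B)\le C\delta n/\epsilon+C\epsilon/\kappa$. Choosing $\epsilon$ so that the last term is at most $\lambda(B)/2$ proves (ii).

(iii) We show that near every $x\in V$ many pairs of samples have almost equal costs with different gradients. Take $w_i$ and $e_k$ from Section \ref{upper}. Choose $\eta,\epsilon>0$ so small that $B_{2\epsilon}(\eta w_i)\subset K_i\cap B_\rho(0)$ for $i\le s+1$. Fix $\bar x\in V$, and say that $z$ is in \emph{class $i$} if $z-\bar x\in B_\epsilon(\eta w_i)$. In that case $\varphi(z-x)=d_i\tr(z-x)$ for all $x\in B_\epsilon(\bar x)$. Slicing these balls by hyperplanes and using A4, we find $c_1>0$ and a nondegenerate interval $J$ around $\eta$, both independent of $\bar x$, such that
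\begin{equation}\label{slices}
\mu\{z\text{ in class }i,\ \varphi(z-\bar x)\in E\}\ge c_1\lambda(E)\qquad\text{for all Borel sets }E\subset J .
\end{equation}

Let $\tau=C_0(\log n)/n^2$, fix $k\le s$, and cut $J$ into $n$ equal bins. Call a bin occupied if it contains the cost at $\bar x$ of a class $k$ point among the first $\lfloor n/2\rfloor$ samples. By \eqref{slices}, each bin is occupied with probability bounded away from zero. By McDiarmid's inequality, at least $c_2n$ bins are occupied, except with probability at most $2e^{-cn}$. For large $n$ the bins are longer than $2\tau$. The set $E$ of points of $J$ within $\tau$ of one of these costs then has $\lambda(E)\ge c_2n\tau$.

Given the first $\lfloor n/2\rfloor$ samples, each remaining sample is in class $s+1$ with cost in $E$ with probability at least $c_1c_2n\tau$. By the Chernoff bound at least $c_3n^2\tau$ of them are, except with probability at most $e^{-cn^2\tau}$. We then have at least $c_3n^2\tau$ pairs of samples, of classes $k$ and $s+1$, whose costs at $\bar x$ differ by at most $\tau$. The constants do not depend on $C_0$. A $\tau$-net of $V$ needs only $O(n^{2s})$ points. For large $C_0$ and all large $n$, these pairs therefore exist for all net points $\bar x$ and all $k$ with probability at least $1-1/n$.

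Work on this event. Choose $c_4>0$ with $\max_k|e_k\tr u|\ge c_4\|u\|$ for all $u$, and put $\delta=(2+2L)\tau/c_4$. Let $x\in V$ and $\delta\le\|u\|\le2\delta$. Take a net point $\bar x\in B_\tau(x)$ and an index $k$ with $|e_k\tr u|\ge c_4\delta$. For each of the corresponding pairs, both costs are affine on $[x-u,x+u]$ if $n$ is large, and their difference $v$ at $x$ satisfies $|v|\le(1+2L)\tau$. The second difference of their maximum, as in \eqref{scale}, equals $(|e_k\tr u|-|v|)_+\ge\tau$. Each pair has weight $n^{-2}$ in \eqref{qmax}, and all other terms are convex. By \eqref{gini},
\[
Q_\nu(x+u)+Q_\nu(x-u)-2Q_\nu(x)\ge\sigma c_3\tau^2\ge\kappa\|u\|^2,\qquad\kappa=\frac{\sigma c_3c_4^2}{4(2+2L)^2}.
\]
For longer $u$ with $x\pm u\in V$, write $u=ju'$ with an integer $j$ and $\delta\le\|u'\|\le2\delta$. The second difference with step $u$ is the sum of those with step $u'$ at the points $x+lu'$, $|l|<j$, with weights $j-|l|$. The weights add up to $j^2$, so \eqref{scale} follows.
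\end{proof}

Parts (i) and (ii) hold for every choice of scenarios and probabilities. Part (iii) concerns the curvature of the sampled problem; it does not bound the distance between its solutions and those of the original problem.

\section{Appendix}

\subsection*{Proof of Lemma \ref{random}}

\emph{Construction.} Let $b=2^{-1/a}<1/2$, and choose $\epsilon\in(0,1)$ so small that
\[
c_0=1-\epsilon-(1+\epsilon)\frac b{1-b}>0.
\]
For $t\in[0,1)$ let $t_n$ be its $n$th binary digit and $I_n(t)$ the half-open dyadic interval of generation $n$, that is of length $2^{-n}$, containing $t$. Attach to every dyadic interval $I$ variables $\zeta^1_I$ and $\zeta^2_I$, all independent and uniform on $[0,1]$, and set
\[
F_j(t)=\sum_{n\ge1}b^n\big(t_n+\epsilon\,\zeta^j_{I_n(t)}\big)\in[0,2],\qquad j=1,2.
\]
Whatever values in $[0,1]$ the variables take, we have:
\begin{itemize}
\item[(a)] $F_j$ oscillates by at most $2b^n$ on each interval of generation $n$;
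\item[(b)] if $t<t'$ first differ in the $n$th digit, then $F_j(t')-F_j(t)\ge c_0b^n$.
\end{itemize}
So $F_j$ is increasing, and its range has upper box dimension at most $a$. We show that the image of $m$ under $\Psi$ almost surely has a continuous density.

\emph{A martingale of densities.} Let $\mathcal F_n$ be generated by the variables of generations at most $n$. Let $\Psi_n$ arise from $\Psi$ by setting all later variables to zero. For fixed $(t,t')$, the variable $b^{-n}(\Psi-\Psi_n)$ is independent of $\mathcal F_n$. It has the law of $\epsilon\sum_{l\ge1}b^l(\zeta_l-\zeta_l')$ with independent uniform $\zeta_l,\zeta_l'$. The first summand has a triangular density, so this law has a Lipschitz density $\chi$, supported in $[-1,1]$. Define
\[
f_n(y)=b^{-n}\int\chi\big(b^{-n}(y-\Psi_n)\big)\,\dd m .
\]
This function is supported in $[-3,3]$ and is $Cb^{-2n}$-Lipschitz. Writing $\Psi-\Psi_n$ as the independent sum of $\Psi_{n+1}-\Psi_n$ and $\Psi-\Psi_{n+1}$ shows that $\E[f_{n+1}(y)\mid\mathcal F_n]=f_n(y)$ for every $y$. Since $\Psi_n\to\Psi$ uniformly, the measures $f_n(y)\,\dd y$ converge weakly to the image of $m$. It remains to prove that $f_n$ almost surely converges uniformly.

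\emph{Bounded differences.} Fix $y$, condition on $\mathcal F_n$, and let $I$ be of generation $n+1$. The variable $\zeta_I^1$ affects the integrand of $f_{n+1}(y)$ only where $t\in I$. That integrand vanishes unless $|\Psi_n-y|\le2b^{n+1}\le b^n$. Changing $\zeta_I^1$ thus changes $f_{n+1}(y)$ by at most
\[
c_I=\|\chi\|_\infty\,b^{-n-1}\,m\{(t,t')\mid t\in I,\ |\Psi_n(t,t')-y|\le b^n\}.
\]
By (a) and (b), the values $t'$ occurring here lie in a bounded number of intervals of generation $n+1$. Hence
\[
c_I\le C\vartheta^n,\qquad\vartheta=b^{-1}2^{-(1+\beta')}=2^{1/a-1-\beta'}<1.
\]
Moreover,
\[
\sum_Ic_I\le Cb^{-n}\,m\{|\Psi_n-y|\le b^n\}\le Cb^{-n}\int_{y-2b^n}^{y+2b^n}f_n(v)\,\dd v\le C\|f_n\|_\infty .
\]
The same estimates hold for the variables $\zeta^2_I$. The squares of all these bounds therefore add up to at most $C\vartheta^n\|f_n\|_\infty$. By McDiarmid's inequality,
\[
|f_{n+1}(y)-f_n(y)|\le\vartheta^{n/4}(1+\|f_n\|_\infty)
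\]
except with probability at most $2\exp(-c\vartheta^{-n/2})$.

\emph{Uniform convergence.} Apply this bound on a grid in $[-3,3]$ of mesh $b^{2n}\vartheta^{n/4}$, whose size grows only exponentially in $n$. By the Borel--Cantelli lemma and the Lipschitz bounds, almost surely
\[
\|f_{n+1}-f_n\|_\infty\le C\vartheta^{n/4}(1+\|f_n\|_\infty)\qquad\text{for all large }n.
\]
Since $\prod_n(1+C\vartheta^{n/4})$ converges, the norms $\|f_n\|_\infty$ stay bounded. The increments are then summable, so $f_n$ converges uniformly to a continuous function. \qed

\begin{thebibliography}{99}

\bibitem{BR24} B\'ar\'any, B., Rams, M.: Smoothness of random self-similar measures on the line and the existence of interior points. arXiv:2412.06008 (2024)

\bibitem{CSS18} Claus, M., Schultz, R., Sp\"urkel, K.: Strong convexity in risk-averse stochastic programs with complete recourse. Comput. Manag. Sci. 15, 411--429 (2018)

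\bibitem{CS18} Claus, M., Sp\"urkel, K.: Strong convexity for risk-averse two-stage models with fixed complete linear recourse. arXiv:1812.08109 (2018)

\bibitem{CS21} Claus, M., Sp\"urkel, K.: Improving constants of strong convexity in linear stochastic programming. Preprint, TRR 154 (2021)

\bibitem{DSSS23} Dekking, M., Simon, K., Sz\'ekely, B., Szekeres, N.: The interior of randomly perturbed self-similar sets on the line. arXiv:2305.00246 (2023)

\bibitem{Fa97} Falconer, K.: Techniques in Fractal Geometry. Wiley, Chichester (1997)

\bibitem{HL63} Hodges, J.L., Lehmann, E.L.: Estimates of location based on rank tests. Ann. Math. Statist. 34, 598--611 (1963)

\bibitem{Ja72} Jaeckel, L.A.: Estimating regression coefficients by minimizing the dispersion of the residuals. Ann. Math. Statist. 43, 1449--1458 (1972)

\bibitem{Ku01} Kusuoka, S.: On law invariant coherent risk measures. Adv. Math. Econ. 3, 83--95 (2001)

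\bibitem{Mc89} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp.~148--188. Cambridge University Press (1989)

\bibitem{RS93} R\"omisch, W., Schultz, R.: Stability of solutions for stochastic programs with complete recourse. Math. Oper. Res. 18, 590--609 (1993)

\bibitem{Ru09} R\"uschendorf, L.: On the distributional transform, Sklar's theorem, and the empirical copula process. J. Statist. Plann. Inference 139, 3921--3927 (2009)

\bibitem{S94} Schultz, R.: Strong convexity in stochastic programs with complete recourse. J. Comput. Appl. Math. 56, 3--22 (1994)

\bibitem{SS18} Shmerkin, P., Suomala, V.: Spatially independent martingales, intersections, and applications. Mem. Amer. Math. Soc. 251 (2018). arXiv:1409.6707

\end{thebibliography}

\end{document}
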